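# Strong Consistency of NML-based Detection of Unobserved Common Causes in Continuous Variables, with a Sharp Roughness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLOUD (Kobayashi, Miyaguchi and Matsushima, 2024) uses Normalized Maximum Likelihood (NML) codelengths to decide whether two variables are independent, directly causally related, or confounded. For continuous data, its consistency theorem covers a fixed finite family of grids and concerns the model of the *discretized* distribution. That model can differ from the causal one: we give a smooth causal mechanism that every finite family misses. We prove that the same codelengths, minimized over unrestricted grids, almost surely recover the model of the *continuous* distribution. In the confounded case, only finite entropy is assumed. In the direct case, with smooth positive noise, the mechanism may be any function of finite 4-variation. The exponent is sharp: for every $\gamma>4$, some mechanism of finite $\gamma$-variation is reported as confounded along a sequence of sample sizes. We also remove the assumption that the likelihood maximization succeeds, by showing that a polynomial-time estimator suffices.

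## 1 Introduction

Two dependent variables may be cause and effect, or they may share a cause that was never measured. Kobayashi et al. (2022, 2024) call the choice among independence, the two causal directions and confounding the *Reichenbach problem*. Their method, CLOUD, describes direct causality by additive noise models and lets the confounded model contain every distribution. It selects the model with the shortest NML codelength. Continuous data are encoded through histograms, and the grid is selected together with the model.

The main result for continuous data (Kobayashi et al., 2024, Theorem 2) states that CLOUD selects a certain target with probability tending to one. It has three restrictions:

1. The grids form a fixed finite family with a finest member.
2. The target is the model of the density averaged over that finest grid.
3. The maximum likelihood estimation of the mechanism is assumed to succeed.

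The second restriction matters most, because averaging usually destroys additivity. In Example 1, $X$ causes $Y$ through a quadratic function, but CLOUD with any fixed finite family eventually never says so.

We remove all three restrictions without changing the codelengths. Theorem 1 shows that CLOUD over unrestricted grids almost surely selects the model of the density itself for all large sample sizes, and that this is achievable in polynomial time. It covers mechanisms of finite 4-variation, which include all step functions, all functions of bounded variation and all piecewise Hölder functions of exponent $1/4$. Theorem 2 shows that 4 cannot be replaced by any larger exponent.

The difficulty is that the direct model is typically misspecified on every grid. Within one cell of $X$, the law of $Y$ is a mixture of shifted copies of the noise. The confounded model can fit a different mixture in each cell, and the direct model cannot. The resulting gain is of fourth order in the local oscillation of the mechanism. It must be weighed against the parametric complexity on grids that depend on the data and grow with the sample.

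Section 2 introduces the setting, and Section 3 reviews existing work. Section 4 describes the method and bounds its codelengths. Section 5 proves the two theorems, and Section 6 concludes. The propositions are proved in the appendices.

## 2 Preliminaries

### 2.1 The NML Codelength

Logarithms are natural. We identify $[0,1)$ with the circle $\mathbb T=\mathbb R/\mathbb Z$ and write $|s|$ for the circular distance from $s$ to $0$. The *$k$-cells* are the intervals $[j/k,(j+1)/k)$. For a density $u$ on $\mathbb T$, let $u^s=u(\cdot-s)$, and let $[u]_l$ be its average over the $l$-cells.

Partition $\mathbb T$ or $\mathbb T^2$ into $K$ cells of equal size. The NML density of the histogram model, at $n$ points with cell counts $n_1,\dots,n_K$, is
$$
K^n\prod_j\Big(\frac{n_j}{n}\Big)^{n_j}e^{-\kappa(K)},\qquad 
\kappa(K)=\log\sum_{n_1+\dots+n_K=n}\frac{n!}{\prod_j n_j!}\prod_j\Big(\frac{n_j}{n}\Big)^{n_j}.
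$$
We denote it by $N_k$ for the $k$-cells and by $N_{k,l}$ for the $k\times l$ grid. It is invariant under permutations of the points and of the cells.

Let $\lambda(k)$ be the length of Rissanen's integer code. We use only that $\sum_ke^{-\lambda(k)}\le1$ and $\lambda(k)=O(\log 2k)$.

### 2.2 Structural Causal Model

We consider four sets of densities on $\mathbb T^2$.

- $M_\perp$ consists of the product densities.
- $M_\to$ consists of the densities $p_X(x)\,q(y-f(x))$, where $f$ is measurable and $f(X)$ is not almost surely constant. This is the model $Y=f(X)+E_Y \pmod 1$, with noise of density $q$ independent of $X$.
- $M_\gets$ is defined symmetrically.
- $M_{\rm conf}$, the model $X\gets C\to Y$, consists of all densities.

A function $f$ on $[0,1)$ has *finite $\gamma$-variation* if $\sum_i|f(\xi_i)-f(\xi_{i-1})|^\gamma$ is bounded over all finite increasing sequences $(\xi_i)$.

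### 2.3 Reichenbach Problem

We observe i.i.d. points $z_i=(x_i,y_i)$ with density $p$. We call $p$ *identifiable* if it belongs to at most one of $M_\perp,M_\to,M_\gets$. The true model $M^*(p)$ is then that set, or $M_{\rm conf}$ if there is none. This is the convention of Kobayashi et al. (2024), applied to $p$ instead of a discretization of $p$. The task is to infer $M^*(p)$.

## 3 Existing Work

### 3.1 Identifiable models

Additive noise models were introduced by Hoyer et al. (2008), and cyclic discrete versions were studied by Peters et al. (2011). Kpotufe et al. (2014), Nowzohour and Bühlmann (2016) and Mooij et al. (2016) prove consistent recovery of the direction when an additive noise model is known to hold. Their candidates do not include an unrestricted confounded model.

Maeda and Shimizu (2021) and Pham et al. (2026) treat hidden variables within additive structural equations. The fit of an additive noise model can also be tested through its residuals (for example, Wornbard et al., 2026). Such tests need a significance level and do not determine how codelength selection behaves.

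### 3.2 Codelength-based methods

Kaltenpoth and Vreeken (2019, 2023) detect confounding by codelengths under linear Gaussian latent models. Que et al. (2026) use Gaussian process codelengths and bound the gap between the two directions under confounding. To our knowledge, Theorem 2 of Kobayashi et al. (2024) remains the strongest consistency result for CLOUD on continuous data.

Histogram codes with growing numbers of bins were analyzed for density estimation by Rissanen et al. (1992) and for independence testing by Suzuki (2016). Ghosal et al. (2008) show that Bayesian selection can favour the smaller of two models when its convergence rate is faster. A comparison of rates does not suffice here, since the redundancies of the direct and confounded codes can have the same order.

It is known that an unresolved regression function can imitate a change in the noise variance (Wang et al., 2008; Kotekal and Kundu, 2023). Our counterexample borrows this idea.

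## 4 Method

### 4.1 Model

Let $\Phi_{k,l}$ be the set of functions that are constant on $k$-cells and take values in $l^{-1}\mathbb Z/\mathbb Z$. Up to a common constant, the codelengths of CLOUD (Kobayashi et al., 2024, Propositions 1 and 2) are
$$
\begin{aligned}
L_\perp(k,l)&=-\log N_k(x^n)-\log N_l(y^n)+\lambda(k)+\lambda(l),\\
L_{\rm conf}(k,l)&=-\log N_{k,l}(z^n)+\lambda(k)+\lambda(l),\\
L_\to(k,l;\varphi)&=-\log N_k(x^n)-\log N_l(y^n-\varphi(x^n))+\log(l^{k-1}-1)+\lambda(k)+\lambda(l).
\end{aligned}
$$
In the last line $k,l\ge2$ and $\varphi\in\Phi_{k,l}$ is nonconstant. We put $L_\to(k,l)=L_\to(k,l;\hat\varphi)$ for an estimator $\hat\varphi$, and define $L_\gets$ symmetrically. CLOUD outputs the model $M$ that minimizes $\inf_{(k,l)\in\mathcal P_n}L_M(k,l)$, where $\mathcal P_n$ is the family of grids.

**Example 1 (Every fixed finite family fails).** Let $X$ be uniform, $f(x)=x^2/4$ and $q(y)=1+\frac12\cos2\pi y$. The ratio $\sup_xp(x|y)/\inf_xp(x|y)$ is continuous in $y$. It equals $3/2$ at $y=0$ and $2$ at $y=1/2$, whereas it would be constant under $M_\perp$ or $M_\gets$. Hence $M^*(p)=M_\to$.

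Take $k,l\ge2$ and a $k$-cell $I$, and put $\zeta_I=E[e^{2\pi if(X)}\mid X\in I]$. The Euclidean norm of the discretized law of $Y$ given $X\in I$ is a strictly increasing function of $|\zeta_I|$ if $l\ge3$, and of $|\operatorname{Im}\zeta_I|$ if $l=2$. As $I$ moves to the right, $\operatorname{Im}\zeta_I>0$ strictly increases. Also $|\zeta_I|^2=E\cos(\pi(X^2-X'^2)/2)$ strictly decreases, where $X,X'$ are independent and uniform on $I$.

The discretized conditional laws are therefore not shifts of one another. For every $\varphi$, the quantity $(L_\to(k,l;\varphi)-L_{\rm conf}(k,l))/n$ converges to the mutual information between the cells of $X$ and of $Y-\varphi(X)$, which is positive. So with any fixed finite family, CLOUD almost surely outputs $M_\to$ only finitely often.

### 4.2 Algorithm

Fix a set $\mathcal G$ of positive integers that contains 2 and is closed under doubling, such as all positive integers or all powers of two. We allow any family with
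$$
(\mathcal G\cap[1,n])^2\subset\mathcal P_n\subset\mathcal G^2. \tag{1}
$$

We estimate the mechanism by aligning kernel mean embeddings (Gretton et al., 2012). Let $\psi(y)=(2^{-m}e^{2\pi imy})_{m\ge1}$, viewed in a real Hilbert space, so that $\|\psi(y)\|\le1$. For a probability measure $r$, put $\psi(r)=\int\psi\,dr$, which determines $r$. Let $U_s$ be the diagonal isometry with $\psi(y+s)=U_s\psi(y)$.

**Algorithm 1 (Candidate mechanisms on the grid $(k,l)$).**

1. For each $k$-cell $I$, let $\hat\psi_I$ be the mean of $\psi(y_i)$ over $x_i\in I$, or zero if the cell is empty.
2. For each reference cell $I_0$ and each $I$, let $\hat s_I$ minimize $\|\hat\psi_I-U_s\hat\psi_{I_0}\|$ over the multiples $s$ of $1/n$.
3. For each $I_0$ and each $\theta\in\{0,1/(2l)\}$, output the function whose value on $I$ is a multiple of $1/l$ nearest to $\hat s_I+\theta$.

We call $\hat\varphi$ *admissible* if it is nonconstant and its codelength is at most that of every nonconstant candidate. The exact maximum likelihood estimator is admissible. So is the best nonconstant candidate, with any nonconstant function used if there is none.

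With the latter estimator and the smallest family in (1), CLOUD takes polynomially many arithmetic operations. Indeed, $\langle\psi(y),\psi(y')\rangle=\operatorname{Re}\frac{\zeta}{4-\zeta}$ with $\zeta=e^{2\pi i(y-y')}$, and $\kappa(K)$ takes $O(n+K)$ operations (Kontkanen and Myllymäki, 2007).

### 4.3 Bounds on the Codelengths

Put $t=(\log n)/n$. The positive constants $c,C$ may depend on $p$ and change from line to line. They never depend on $n$, the grid or the sample. *Eventually* means almost surely for all large $n$, for which a failure probability $O(n^{-2})$ suffices. We use the Bernstein, Chernoff, McDiarmid and Azuma inequalities in their standard forms (Boucheron et al., 2013).

Let $p_k$ be $p$ averaged in $x$ over the $k$-cells, and let $p_{k,l}$ be $p$ averaged over the grid. Define
$$
S(g,h)=\sum_i\log\frac{g(z_i)}{h(z_i)},\qquad R_M(k,l)=L_M(k,l)+\sum_i\log p(z_i),\qquad R_M=\inf_{\mathcal P_n}R_M(k,l).
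$$
CLOUD minimizes the redundancy $R_M$. We also put $R^X(k)=\lambda(k)-\log N_k(x^n)+\sum_i\log p_X(x_i)$, and define $R^Y(l)$ likewise.

For a sub-probability density $Q$, an event $\mathcal A$ and a real number $u$,
$$
\Pr\Big\{Q(z^n)\ge e^{-u}\prod_ip(z_i)\Big\}\le\Pr(\mathcal A^c)+e^uQ(\mathcal A). \tag{2}
$$
This elementary inequality is classical (Schwartz, 1965; Barron and Cover, 1991), and we also use it conditionally on $x^n$. Applied to $\sum_ke^{-\lambda(k)}N_k$ and the sure event, it gives $R^X(k)\ge-2\log n$ for all $k$, eventually.

**Proposition 1 (Standard estimates).**

(a) *The function $\kappa$ is nondecreasing, and $\kappa(K)=\frac{K-1}2\log\frac nK+O(K)$ uniformly in $K\le n$.*

(b) *Let $N$ be the NML density on $K$ cells, and let $\bar p$ be the cell average of the sampling density. Then $-\log N+\sum_i\log\bar p(z_i)=\kappa(K)-Z$, where $Z\ge0$ and $Ee^{Z/2}\le2^K$. Hence eventually $Z\le C(K+\log n)$ for polynomially many partitions at once.*

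(c) *Let $g,h$ be densities lying between two fixed positive constants. Then $\mathrm{KL}(g\|h)\asymp\|g-h\|_2^2$. Suppose also that $g=p$, or that $g=p_k$ and $h$ is constant in $x$ on each $k$-cell. Then, with probability at least $1-2e^{-u}$,*
$$|S(g,h)-n\mathrm{KL}(g\|h)|\le 0.01\,n\mathrm{KL}(g\|h)+Cu.$$

(d) *Put $J(u)=\frac1{24}\int u'^2/u$. Then $\mathrm{KL}(u\|[u]_l)=J(u)l^{-2}+O(l^{-3})$, uniformly over densities bounded away from zero and bounded in $C^2[0,1]$. If $u$ is nonconstant, then $\mathrm{KL}(u\|[u]_l)\ge cl^{-2}$ for all $l$. If $u$ is also $C^2$ on $\mathbb T$, this bound is uniform over its shifts.*

Consequently, if $p$ lies between two positive constants, then eventually, for all $kl\le n^{0.9}$,
$$
\begin{aligned}
R_{\rm conf}(k,l)&\ge S(p,p_k)+0.99\,n\mathrm{KL}(p_k\|p_{k,l})+\kappa(kl)-C(kl+\log n)\\
&\ge cn\{\mathrm{KL}(p\|p_{k,l})+klt\}-C\log n.
\end{aligned}\tag{3}
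$$

To bound the direct codelength from below, define
$$
Q_{k,l}(y^n|x^n)=l^{-k}\sum_{\varphi\in\Phi_{k,l}}N_l(y^n-\varphi(x^n)),\qquad Q_k=\sum_le^{-\lambda(l)}Q_{k,l},
$$
and $T_k=\sum_i\log p(y_i|x_i)-\log Q_k(y^n|x^n)$. Adding one of the $l$ constants to $\varphi$ leaves $N_l(y^n-\varphi(x^n))$ unchanged. Hence $N_l(y^n-\varphi(x^n))/(l^{k-1}-1)\le2Q_{k,l}$, and for every estimator
$$
R_\to(k,l)\ge R^X(k)+T_k-\log2,\qquad R_\perp(k,l)\ge R^X(k)+T_1. \tag{4}
$$

**Proposition 2 (Lower bounds for the restricted models).**

(a) *Fix $x^n$ and $k$, and let the $y_i$ be independent with densities $\nu_i$. Put*
$$d=\inf_{r,s}\sum_i\|\psi(\nu_i)-U_{s(x_i)}\psi(r)\|^2,$$
*where $r$ ranges over probability measures and $s$ over functions constant on $k$-cells. For an absolute constant $c$, with probability at least $1-2^{k+1}e^{-cd}$,*
$$\sum_i\log\nu_i(y_i)-\log Q_k(y^n|x^n)\ge cd.$$

(b) *Suppose $p(\cdot|X)$ is not almost surely uniform. For each $\varepsilon>0$ there is $c>0$ such that eventually $R_\to(k,l)\ge cn$ for all $k>\varepsilon n$ and all $l$.*

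(c) *If $p\notin M_\perp$, then eventually $R_\perp\ge cn$. If $p\notin M_\perp\cup M_\to$, then eventually $R_\to\ge cn$. The symmetric statement holds for $R_\gets$.*

**Proposition 3 (Oversized grids).** *Let $p$ be bounded and nonuniform, and let $n^{1/2}\le m\le n^{3/4}$. There is an event $\mathcal A$ concerning $m$ points such that $\Pr(\mathcal A^c)=O(n^{-2})$ and $N_{k,l}(\mathcal A)\le e^{-cm}$ whenever $kl>n^{0.9}$. In particular, eventually $R_{\rm conf}(k,l)\ge cn^{3/4}$ for all such grids. The same holds in one dimension, for $N_k$ and $R^X(k)$ with $k>n^{0.9}$.*

The last proposition concerns the following condition.

**(D)** The density is $p=p_X(x)q(y-f(x))$. The noise density $q$ is positive, nonconstant and $C^2$ on $\mathbb T$. The functions $f$ and $p_X$ have finite 4-variation, and $\inf p_X>0$.

Under (D), write $J=J(q)$. For a $k$-cell $I$, put $\pi_I=\Pr(X\in I)\asymp1/k$ and
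$$
u_I=E[q^{f(X)}\mid X\in I],\qquad v_I=E\big[\|q^{f(X)}-u_I\|_2^2\,\big|\,X\in I\big],\qquad V_k=\sum_I\pi_Iv_I^2 .
$$
The quantity $V_k$ controls the fourth-order gain described in Section 1.

**Proposition 4 (Upper bound for the direct model).** *Assume (D).*

(a) *We have $V_k\le C/k$ and $c\sum_I\pi_Iv_I\le\mathrm{KL}(p\|p_k)\le Ck^{-1/2}$. If $k$ divides $K$, then*
$$V_k\le2V_K+Ck\,\mathrm{KL}(p_K\|p_k)^2. \tag{5}$$

(b) *For each cell $I$ there is $\sigma_I$ with $\|u_I-q^{\sigma_I}\|_\infty\le Cv_I$. Moreover, $|J(u_I)-J|\le C\sqrt{v_I}$.*

(c) *Let $\hat\varphi$ be admissible. There is a constant $l_0$ such that eventually, for all $(K,l)\in\mathcal P_n$ with $2\le K\le n^{0.9}$ and $l_0\le l\le n$,*
$$\min(R_\to,R_\perp)\le S(p,p_K)+3nJ/l^2+\kappa(l)+Cn(V_K+Kt). \tag{6}$$

## 5 Theoretical Analysis of the Statistical Consistency

### 5.1 Strong Consistency

**Theorem 1.** *Let $p$ be identifiable and satisfy the condition that corresponds to its true model:*

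- *If $M^*(p)=M_\perp$, both marginals extend to positive $C^2$ functions on $[0,1]$.*
- *If $M^*(p)=M_\to$, condition (D) holds. If $M^*(p)=M_\gets$, it holds with $X$ and $Y$ exchanged.*
- *If $M^*(p)=M_{\rm conf}$, then $\int p\log p<\infty$.*

*Let the grids satisfy (1), and let the estimators in both directions be admissible. Then, almost surely, CLOUD outputs $M^*(p)$ for all sufficiently large $n$.*

*Proof.* All inequalities involving the sample hold eventually.

**In case of $M^*(p)=M_\perp$.** Write $q=p_Y$. If $q$ had a nonzero period $s$, the function $f=s\,\mathbb I[x<1/2]$ would put $p$ in $M_\to$. By identifiability and symmetry, neither marginal has a nonzero period. Proposition 1 gives
$$
cn(k^{-2}+kt)-C\log n\le R^X(k)\le Cn(k^{-2}+kt)\qquad(k\le n^{0.9}), \tag{7}
$$
and the same bounds for $R^Y$. Taking powers of two $k,l\asymp t^{-1/3}$ yields $R_\perp\le Cnt^{2/3}$.

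Since $\mathrm{KL}(p\|p_{k,l})\ge c(k^{-2}+l^{-2})\ge c/(kl)$, inequality (3) and Proposition 3 give $R_{\rm conf}\ge cnt^{1/2}$. Thus $M_{\rm conf}$ is not selected.

By symmetry, it remains to exclude a grid in $\mathcal P_n$ with $R_\to(k,l)\le R_\perp+1$. Suppose there is one.

*Step 1: the size of the grid.* Proposition 2(b) gives $k\le n$. By (2), $T_k\ge-3\log n$ for all $k\le n$. So (4) gives $R^X(k)\le Cnt^{2/3}$, and Proposition 3 and (7) force $k\asymp t^{-1/3}$. Moreover,
$$R':=R_\to(k,l)-R^X(k)\le Cnt^{2/3}.$$

For all such $k$, the $m=\lceil\sqrt n\rceil$ smallest $x_i$ lie in the first $k$-cell. Given $x^n$, their responses are i.i.d. with density $q$. Under $Q_{k,l}$ they are distributed as $m$ coordinates of $N_l$. Apply (2) to $\sum_{l>n^{0.9}}e^{-\lambda(l)}Q_{k,l}$ with the event of Proposition 3, which is the same for all these $k$. This gives $R'\ge c\sqrt n$ if $l>n^{0.9}$. Therefore $l\le n^{0.9}$.

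*Step 2: the gain from fitting a mechanism.* Put $\bar q=[q]_l$ and
$$G_\varphi=\log N_l(y^n-\varphi(x^n))+\kappa(l)-\sum_i\log\bar q(y_i).$$
The cell-averaged density of $Y-\varphi(X)$ is $r_\varphi=\sum_I\pi_I\bar q^{-\varphi(I)}$, where $\pi_I=\Pr(X\in I)$. Proposition 1(b), applied to the residuals, gives
$$G_\varphi=Z+\sum_i\log\frac{r_\varphi(y_i-\varphi(x_i))}{\bar q(y_i)}.$$
Let $h_I=\|\sqrt{r_\varphi}-\sqrt{\bar q^{-\varphi(I)}}\|_2$. By the Cauchy–Schwarz inequality,
$$
Ee^{G_\varphi/4}\le2^{l/2}\Big(1-\tfrac12\sum_I\pi_Ih_I^2\Big)^{n/2}\le2^{l/2}\exp\Big(-\frac n4\sum_I\pi_Ih_I^2\Big). \tag{8}
$$

Adding a constant to $\varphi$ changes neither $G_\varphi$ nor any $h_I$. We may thus normalize $\varphi$ to vanish on a cell with smallest $h_I$. The triangle inequality and the boundedness of $q$ then give $h_I\ge c\|\bar q-\bar q^{-\varphi(I)}\|_2$.

Since $q$ has no nonzero period, it has finitely many nonzero Fourier coefficients whose frequencies $m_1,\dots,m_b$ have greatest common divisor 1. For $l$ above some constant, the same coefficients of $\bar q$ are bounded away from zero. Bézout's identity gives $|s|\le C\max_j|m_js|$ on $\mathbb T$, so $h_I\ge c|\varphi(I)|$. Summing (8) over the normalized $\varphi$, we obtain
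$$
E\max_\varphi e^{G_\varphi/4}\le2^{l/2}\Big(\sum_{j\in\mathbb Z}e^{-cnj^2/(kl^2)}\Big)^k\le2^{l/2}\big(1+Cl\sqrt{k/n}\big)^k\le e^{Cl},
$$
because $k^3\le Cn$. For the remaining bounded values of $l$, the trivial bound $2^{l/2}l^k\le e^{Ck}$ applies. Markov's inequality now gives $\max_\varphi G_\varphi\le C(k+l)$ for all grids left by Step 1.

*Step 3: comparison on the same grid.* Since $G_0\ge0$, Step 2 gives
$$R'\ge R^Y(l)+\log(l^{k-1}-1)-C(k+l).$$
Together with $R'\le Cnt^{2/3}$ and (7), this forces $l\asymp t^{-1/3}\asymp k$. Then
$$R_\to(k,l)-R_\perp(k,l)\ge\log(l^{k-1}-1)-C(k+l)\to\infty,$$
which contradicts $R_\to(k,l)\le R_\perp+1$.

**In case of $M^*(p)=M_\to$ or $M_\gets$.** We treat $M_\to$. In (6), take powers of two $K\asymp t^{-2/3}$ and $l\asymp t^{-1/3}$. Propositions 1(c) and 4(a) give $\min(R_\to,R_\perp)\le Cnt^{1/3}$. Proposition 2(c) gives $R_\perp,R_\gets\ge cn$. So $M_\to$ beats these two models, and the left side of (6) equals $R_\to$.

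Suppose that some grid in $\mathcal P_n$ has $R_{\rm conf}(k,l)\le R_\to+1$. We derive a contradiction. The $o(1)$ terms below are uniform over such grids.

*Step 1: the size of the grid.* Proposition 3 gives $kl\le n^{0.9}$. Then (3) gives
$$\mathrm{KL}(p\|p_{k,l})+klt\le Ct^{1/3}. \tag{9}$$
This has three consequences.

- We have $k\ge2$, because $\mathrm{KL}(p\|p_{1,l})$ is at least the mutual information of $X$ and $Y$, which is positive.
- We have $l\to\infty$, because $\mathrm{KL}(p\|p_{k,l})\ge E\,\mathrm{KL}(q^{f(X)}\|[q^{f(X)}]_l)\ge cl^{-2}$.
- We have $\sum_I\pi_Iv_I\le Ct^{1/3}$, by Proposition 4(a).

Propositions 1(d) and 4(b) therefore give
$$\mathrm{KL}(p_k\|p_{k,l})=\sum_I\pi_I\mathrm{KL}(u_I\|[u_I]_l)=(J+o(1))l^{-2}.$$
Put $A=nJ/l^2$ and $B=\kappa(kl)$, so that $B\ge ckl\log n$. The first line of (3) yields
$$R_{\rm conf}(k,l)\ge S(p,p_k)+0.9A+(1-o(1))B. \tag{10}$$

*Step 2: the saving of the direct model.* By Proposition 1(a), $\kappa(2l)\le B$ and $\kappa(l)\le0.6\,\kappa(2l)$. Set $l'=2l$ if $A\ge B/10$, and $l'=l$ otherwise. Then $3nJ/l'^2+\kappa(l')$ is at most $0.75A+B$ in the first case, and at most $3A+0.6B$ in the second. In both cases,
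$$3nJ/l'^2+\kappa(l')\le0.9A+B-(A+B)/100 .$$
Furthermore, $A+B\ge cn(l^{-2}+klt)\ge cn(kt)^{2/3}$.

Let $K=2^jk\le n^{0.9}$ with $j\ge0$. Then $(K,l')\in\mathcal P_n$. Comparing (10) with (6) on this grid, we obtain
$$S(p_K,p_k)+cn(kt)^{2/3}\le Cn(V_K+Kt).$$
By Proposition 1(c), every such $K$ satisfies
$$\mathrm{KL}(p_K\|p_k)+(kt)^{2/3}\le C(V_K+Kt). \tag{11}$$

*Step 3: two choices of $K$.* First take $K=k$. Since $kt\to0$ by (9), we get
$$(kt)^{2/3}\le CV_k. \tag{12}$$
As $V_k\le C/k$, this gives $k\le Ct^{-2/5}$. Hence $k\le K_*:=k^{-1/3}t^{-2/3}$.

Next take $K=2^jk\in[K_*,2K_*)$. By (11), $\mathrm{KL}(p_K\|p_k)\le C(1/K+Kt)$. By (5) and $k\le K$,
$$V_k\le C\big(1/K+k/K^2+kK^2t^2\big)\le Ck^{1/3}t^{2/3}.$$
Comparison with (12) shows that $k$ is bounded by a constant.

For bounded $k$, the sum $\sum_I\pi_Iv_I$ takes only finitely many values, and these do not depend on $n$. The sum is at most $Ct^{1/3}$, so it is zero for large $n$. Then $V_k=0$, which contradicts (12).

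**In case of $M^*(p)=M_{\rm conf}$.** Proposition 2(c) gives $R_\perp,R_\to,R_\gets\ge cn$. Along powers of two, $p_{k,k}\to p$ almost everywhere. Fatou's lemma and finite entropy then give
$$\mathrm{KL}(p\|p_{k,k})=\int p\log p-\int p_{k,k}\log p_{k,k}\to0.$$
Fix a power of two $k$ with $\mathrm{KL}(p\|p_{k,k})<c/2$. Proposition 1(b) and the strong law of large numbers give $R_{\rm conf}\le S(p,p_{k,k})+O(\log n)<cn$. ∎

### 5.2 Sharpness of the Exponent

**Theorem 2.** *Let $\gamma>4$, and let $q$ be any positive nonconstant $C^2$ density on $\mathbb T$. There are a function $f$ of finite $\gamma$-variation and sample sizes $n_j\to\infty$ with the following properties. The density $p(x,y)=q(y-f(x))$ is identifiable, with $M^*(p)=M_\to$. For any grids satisfying (1) and any estimators of the mechanisms, the probability that CLOUD outputs $M_{\rm conf}$ from $n_j$ points tends to 1.*

*Proof.*

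**Construction.** Choose
$$\frac1\gamma<\alpha<\frac14,\qquad\frac{\alpha}{1+2\alpha}<\beta<\frac16,\qquad\frac13<\tau<1-4\beta.$$
Let $2=K_0<K_1<\cdots$ be powers of two, and put $a_j=K_j^{-\alpha}$ and $n_j=\lceil a_j^{-1/\beta}\rceil$. Choose them inductively, growing so fast that $K_{j-1}\le\log n_j$ and $\sum_{i>j}a_i\le1/n_j$ for $j\ge1$. We can also make $\sum_{j\ge1}a_j$ as small as we wish.

Take $s_0$ that is not a period of $q$, and set
$$f(x)=s_0\,\mathbb I[x\ge1/2]+\sum_{j\ge1}a_jg_j(x),\qquad g_j(x)=(-1)^{\lfloor K_jx\rfloor}\,\mathbb I[x<1/2].$$
The $\gamma$-th root of the $\gamma$-variation of $a_jg_j$ is at most $2K_j^{1/\gamma-\alpha}$. These bounds are summable, so $f$ has finite $\gamma$-variation by Minkowski's inequality.

The function $y\mapsto\int p(x|y)^2dx$ is continuous, and it would be constant under $M_\perp$ or $M_\gets$. If all $a_j$ were zero, it would equal 1 exactly where $q(y)=q(y-s_0)$. This equality holds at some points, since $q-q^{s_0}$ has mean zero, but not at all points. The function remains nonconstant when $\sum_{j\ge1}a_j$ is small. Thus $M^*(p)=M_\to$.

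Fix $j$ and write $n=n_j$, $a=a_j$, $K=K_j$ and $k_0=K_{j-1}$. The choice of exponents gives
$$na^2/K\to0,\qquad na^4/n^\tau\to\infty. \tag{13}$$
The statements below hold with probability tending to 1. We use Markov's inequality in the form $\Pr\{S(g,h)\ge n\log E[g/h]+u\}\le e^{-u}$.

**The confounded codelength.** Let $F$ be $f$ with the terms of index $j$ and above removed. Define
$$\bar p(x,\cdot)=\begin{cases}\frac12\big(q^{F(x)+a}+q^{F(x)-a}\big),&x<1/2,\\ q^{F(x)},&x\ge1/2.\end{cases}$$
Then $\bar p$ is constant in $x$ on $k_0$-cells, and uniformly
$$p(x,\cdot)=\bar p(x,\cdot)+\tfrac12g_j(x)\big(q^{F(x)+a}-q^{F(x)-a}\big)+O(1/n). \tag{14}$$
In particular $p_{k_0}=\bar p+O(1/n)$.

Let $w$ be $\bar p$ averaged in $y$ over the $l$-cells, for a power of two $l\asymp n^{1/3}$. Then $E[\bar p/w]\le1+Cl^{-2}$ and $E[p/\bar p]\le1+Ca^2$. Since $w$ is a histogram on the grid $(k_0,l)$,
$$R_{\rm conf}\le S(p,\bar p)+Cn^{1/3}\log^2n,\qquad S(p,\bar p)\le o(n). \tag{15}$$
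By Proposition 2(b,c), $M_{\rm conf}$ beats $M_\perp$ and $M_\gets$. It also beats $M_\to$ on all grids with $k>\varepsilon n$, for any fixed $\varepsilon>0$.

**The direct codelength.** Since $X$ is uniform, Proposition 1(a,b) lets us fix $\varepsilon$ so small that $R^X(k)\ge2k-C\log n$ for all $2\le k\le\varepsilon n$.

For such $k$, let $\tilde p$ be $p$ averaged in $x$ over the common refinement of the $k$-cells and the $k_0$-cells. This refinement has at most $k+k_0$ intervals $I$, and $|\int_Ig_j|\le\min(|I|,1/K)$ on each. By (13) and (14),
$$n\|\tilde p-\bar p\|_2^2\le Cna^2(k+k_0)/K+C/n=o(k+\log n), \tag{16}$$
uniformly in $k$. Since $E[\tilde p/\bar p]=\int\tilde p^2/\bar p\le1+C\|\tilde p-\bar p\|_2^2$, we have $S(\tilde p,\bar p)\le k+C\log n$ for all these $k$.

Put $\tilde T_k=\sum_i\log\tilde p(z_i)-\log Q_k(y^n|x^n)$. By (4),
$$R_\to(k,l)-S(p,\bar p)\ge R^X(k)+\tilde T_k-S(\tilde p,\bar p)-\log2\ge k+\tilde T_k-C\log n. \tag{17}$$
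The variable $\tilde T_k$ depends on each $x_i$ only through its interval in the refinement. So we may compute its law as if the sample came from $\tilde p$. By (2), $\tilde T_k\ge-3\log n$ for all $k\le n$.

Now suppose $k<n^\tau$. The norm $\|\psi(\bar p(x,\cdot))\|$ takes one value $b_0$ on $[0,1/2)$ and one value $b_1$ on $[1/2,1)$. In terms of the Fourier coefficients of $q$,
$$b_1^2-b_0^2=\sum_{m\ge1}4^{-m}|\hat q(m)|^2\sin^2(2\pi ma)\ge ca^2.$$
For any $r$, all the vectors $U_s\psi(r)$ have the same norm. They are therefore at distance at least $ca^2$ from $\psi(\bar p(x,\cdot))$ throughout one of the two halves.

By Chernoff's bound and (16), except with probability $O(e^{-n^\tau})$, each half contains at least $n/3$ points and
$$\sum_i\|\psi(\tilde p(x_i,\cdot))-\psi(\bar p(x_i,\cdot))\|^2\le Cn^\tau .$$
By (13) and the triangle inequality, Proposition 2(a) applies to $\nu_i=\tilde p(x_i,\cdot)$ with $d\ge cna^4$. A union bound gives $\tilde T_k\ge cna^4\ge n^\tau$ for all $k<n^\tau$.

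Thus the right side of (17) is at least $n^\tau-C\log n$ for all $2\le k\le\varepsilon n$. Since $\tau>1/3$, comparison with (15) completes the proof. ∎

## 6 Conclusion

Over unrestricted grids, the codelengths of CLOUD almost surely recover the model of a continuous distribution, including cases in which every fixed finite family fails. A polynomial-time estimator of the mechanism suffices. Finite 4-variation is the exact limit of this guarantee on the variation scale, for every noise law allowed by (D).

Theorem 1 assumes positivity and smoothness in the independent and direct cases. The fixed-grid theorem does not need these assumptions, because its target is determined by a single multinomial distribution. Theorem 2 concerns these particular codelengths and does not rule out other procedures. Noise densities with zeros and mixed data types remain open.

## Appendix A: Proof of Proposition 1

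(a) Enlarging the alphabet adds terms to the sum that defines $\kappa$, which gives monotonicity. Sharper expansions are known (Szpankowski and Weinberger, 2012), but the uniform bound has a short proof. Both $j^je^{-j}/j!$ and the $j$-th coefficient of $(1-z)^{-1/2}$ are within absolute constant factors of $(j+1)^{-1/2}$. Comparing their $K$-fold convolutions gives
$$e^{\kappa(K)}=\frac{n!\,e^n}{n^n}\sum_{n_1+\dots+n_K=n}\prod_j\frac{n_j^{n_j}e^{-n_j}}{n_j!}=e^{O(K)}\sqrt n\,\frac{\Gamma(n+K/2)}{n!\,\Gamma(K/2)}.$$
Stirling's formula gives the claim.

(b) The identity holds with $Z=n\mathrm{KL}(\hat P\|P)$, where $\hat P$ and $P$ are the empirical and true cell probabilities. Agrawal (2020, Theorem I.3) proves that $Ee^{sZ}\le(1-s)^{-(K-1)}$ for $0\le s<1$. Take $s=1/2$.

(c) Since $g$ and $h$ lie between positive constants, Taylor's theorem gives $\mathrm{KL}(g\|h)\asymp\|g-h\|_2^2\asymp\int g\log^2(g/h)$. Under either hypothesis, $\log(g/h)$ has the same law under $p$ as under $g$. Bernstein's inequality bounds the deviation by $C\sqrt{un\mathrm{KL}(g\|h)}+Cu$, which implies the claim.

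(d) On a cell with midpoint $m$, we have $u(y)-[u]_l(y)=u'(m)(y-m)+O(l^{-2})$. Therefore
$$\mathrm{KL}(u\|[u]_l)=\int\frac{(u-[u]_l)^2}{2[u]_l}+O(l^{-3})=J(u)l^{-2}+O(l^{-3}).$$
For each of the finitely many small $l$, the divergence is positive, because a nonconstant continuous function is not a histogram. If $u$ is $C^2$ on $\mathbb T$, the divergence is also continuous in the shift, which gives uniformity. ∎

## Appendix B: Proof of Proposition 2

Under $Q_{k,l}$ we have $y_i=e_i+\varphi(x_i)$, where $e^n$ has density $N_l$ and $\varphi$ is independent and uniform on $\Phi_{k,l}$.

### B.1 Part (a)

Assume $d>0$, and put $\mu_i=\psi(\nu_i)$. Define
$$W=\sum_i\|\psi(y_i)-\mu_i\|^2-\min_\rho\sum_i\|\psi(y_i)-\rho_i\|^2,\qquad\mathcal A=\{W\le d/2\},$$
where $\rho_i$ may depend only on the $k$-cell of $x_i$.

*Under the true law.* The vectors $\xi_i=\psi(y_i)-\mu_i$ are independent and centred. We have $W=\max_\rho\{2\langle\xi,\rho-\mu\rangle-\|\rho-\mu\|^2\}$. Projecting $\xi$ on the span of $\mu$ and the cellwise constant sequences gives
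$$W\le\sum_{I:\,n_I>0}\frac1{n_I}\Big\|\sum_{x_i\in I}\xi_i\Big\|^2+\langle\xi,\omega\rangle^2,$$
where $n_I$ is the cell count and $\omega$ is a fixed vector of norm at most 1.

The square root of each term has mean at most 1. By McDiarmid's inequality, it exceeds $1+u$ with probability at most $e^{-u^2/2}$. So each term $\chi$ satisfies $Ee^{2c_0\chi}\le2$ for an absolute constant $c_0$. The cell terms are independent, and the Cauchy–Schwarz inequality gives $Ee^{c_0W}\le2^{(k+1)/2}$. Hence $\Pr(\mathcal A^c)\le2^ke^{-c_0d/2}$.

*Under $Q_{k,l}$.* Condition on $\varphi$ and on the empirical measure $r$ of $e^n$. The $e_i$ are then in uniformly random order, and $\psi(y_i)$ has mean $\rho_i=U_{\varphi(x_i)}\psi(r)$. Put $\delta_i=\|\rho_i-\mu_i\|$ and $D=\sum_i\delta_i^2\ge d$. Then
$$W\ge D+\sum_i2\langle\psi(y_i)-\rho_i,\rho_i-\mu_i\rangle .$$
The $i$-th summand is centred and bounded by $4\delta_i$.

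We use the permutation martingale of Maurey (1979), revealing the $e_i$ in order of decreasing $\delta_i$. Exchanging $e_i$ with a later entry changes the sum by at most $16\delta_i$, so this bounds the corresponding increment. Azuma's inequality gives $Q_{k,l}(\mathcal A)\le e^{-d/2048}$ for every $l$. Now apply (2) with $Q=Q_k$ and $u=cd$.

### B.2 Part (b)

There are $\delta>0$ and a set $\Omega$ of positive Lebesgue measure on which $p_X(x)\ge\delta$ and $\int\sqrt{p(y|x)}\,dy\le1-\delta$.

Count the $\lfloor\varepsilon n\rfloor$-cells $I$ that contain some $x_i\in\Omega$. The mean of this count is at least $\sum_I(1-e^{-n\delta|I\cap\Omega|})$. This is at least $4c_1n$ for some $c_1>0$, because the exponents are bounded. By McDiarmid's inequality, the count is at least $2c_1n$ except with exponentially small probability.

Keep the counted cells of the more frequent parity, and take the first point of $\Omega$ in each. This gives an index set $H$ that depends only on $x^n$. Its points lie in distinct $k$-cells for every $k>\varepsilon n$. For such $k$, the responses $(y_i)_{i\in H}$ are therefore independent and uniform under every $Q_{k,l}$.

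Let $\mathcal A=\{|H|\ge c_1n,\ \prod_{i\in H}p(y_i|x_i)\ge1\}$. Apply Markov's inequality to the power $1/2$ of this product under $Q_{k,l}$, and to its power $-1/2$ under the true law. In both cases the conditional bound is $(1-\delta)^{|H|}$. Hence $\Pr(\mathcal A^c)$ and $Q(\mathcal A)$ are exponentially small, where
$$Q=\sum_{k>\varepsilon n}e^{-\lambda(k)}N_k(x^n)\,Q_k(y^n|x^n).$$
Since $e^{-L_\to(k,l)}\le2Q$ for $k>\varepsilon n$, inequality (2) proves (b).

### B.3 Part (c)

Let $p\notin M_\perp\cup M_\to$, and put $\mu(x)=\psi(p(\cdot|x))$. The embeddings $\rho=\psi(r)$ of probability measures form a compact set. On it, consider the continuous function
$$\Psi(\rho)=E\min_s\|\mu(X)-U_s\rho\|^2 .$$
If $\Psi(\psi(r))=0$, then $p(\cdot|X)$ is almost surely a shift of $r$. The least such shift in $[0,1]$ is measurable, so $p\in M_\perp\cup M_\to$. Therefore $\delta:=\min\Psi>0$.

The integrand is bounded and uniformly Lipschitz in $\rho$, so the strong law holds uniformly in $\rho$. With $\nu_i=p(\cdot|x_i)$, we thus have $d\ge\delta n/2$ for every $k$, eventually. For small $\varepsilon$, part (a) and a union bound give $T_k\ge cn$ for all $k\le\varepsilon n$. Inequality (4) and part (b) then give $R_\to\ge cn$.

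If $p\notin M_\perp$, then $\min_\rho E\|\mu(X)-\rho\|^2>0$. The same argument with $k=1$ gives $T_1\ge cn$, and (4) gives $R_\perp\ge cn$. ∎

## Appendix C: Proof of Proposition 3

Put $K=kl>n^{0.9}$, and suppose the $m$ points occupy $m-j$ distinct cells. By invariance under permutations of the cells, their marginal density under $N_{k,l}$ is at most
$$\frac{K^m}{K(K-1)\cdots(K-m+j+1)}\le K^je^{m^2/K}.$$

Under $p$, the following three statements hold with probability $1-O(n^{-2})$. Let $\mathcal A$ be their intersection.

- No two points are within $n^{-4}$ of each other in either coordinate. Then $j=0$ whenever $\max(k,l)>n^4$.
- On each of the at most $n^8$ other grids, $j\le C(m^2n^{-0.9}+\log n)$. This follows from Chernoff's bound, because each new point falls in an occupied cell with conditional probability at most $Cm/K$.
- We have $\prod_{i\le m}p(z_i)\ge e^{2cm}$. For small $c$, this follows from Markov's inequality and $\int\sqrt p<1$.

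On $\mathcal A$, all the marginal densities are at most $e^{o(m)}\le e^{-cm}\prod_{i\le m}p(z_i)$. Integration gives $N_{k,l}(\mathcal A)\le e^{-cm}$.

The redundancy bound follows from (2) with $m=\lfloor n^{3/4}\rfloor$ and $Q=\sum_{kl>n^{0.9}}e^{-\lambda(k)-\lambda(l)}N_{k,l}$. The one-dimensional proof is identical. ∎

## Appendix D: Proof of Proposition 4

### D.1 Part (a)

Since $q$ is Lipschitz, $v_I\le C(\operatorname{osc}_If)^2$. Finite 4-variation bounds $\sum_I(\operatorname{osc}_If)^4$, so $V_k\le C/k$.

The chain rule and Proposition 1(c) give
$$\mathrm{KL}(p\|p_k)\asymp\|p_X-[p_X]_k\|_2^2+\sum_I\pi_Iv_I .$$
By the Cauchy–Schwarz inequality, these two terms are at most $(k^{-1}\sum_I(\operatorname{osc}_Ip_X)^4)^{1/2}$ and $V_k^{1/2}$. Both are $O(k^{-1/2})$.

For a $k$-cell $I$, put $\Delta_I=\sum_{I'\subset I}\pi_{I'}\|u_{I'}-u_I\|_2^2$, where $I'$ runs over $K$-cells. The chain rule gives $\sum_I\Delta_I\le C\,\mathrm{KL}(p_K\|p_k)$. The law of total variance gives
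$$v_I=\frac{\Delta_I}{\pi_I}+\sum_{I'\subset I}\frac{\pi_{I'}}{\pi_I}v_{I'} .$$
By Jensen's inequality, $V_k\le2V_K+2\sum_I\Delta_I^2/\pi_I$. Since $\pi_I\ge c/k$, this implies (5).

### D.2 Part (b)

Let $|s|_*$ be the distance from $s$ to the finite group of periods of $q$. Then
$$c|s-s'|_*\le\|\psi(q^s)-\psi(q^{s'})\|\le\|q^s-q^{s'}\|_2\le\|q^s-q^{s'}\|_\infty\le C|s-s'|_*. \tag{18}$$
Near a period, the first inequality follows from any one nonzero Fourier coefficient of positive frequency. Elsewhere it follows from compactness and the injectivity of $\psi$.

Choose $x_0\in I$ with $\|q^{f(x_0)}-u_I\|_2^2\le v_I$. Write $q^{f(X)}=q^{f(x_0)+\xi}$, where $\xi$ is real and has absolute value $|f(X)-f(x_0)|_*$. Conditionally on $X\in I$, (18) gives $E\xi^2\le Cv_I$.

Put $\sigma_I=f(x_0)+E\xi$. In the Taylor expansion around $\sigma_I$ the linear term has mean zero, so $\|u_I-q^{\sigma_I}\|_\infty\le Cv_I$. Similarly, $\|u_I'-(q^{\sigma_I})'\|_\infty\le\|q''\|_\infty E|\xi-E\xi|\le C\sqrt{v_I}$. These two bounds give the estimate for $J(u_I)$.

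### D.3 Part (c)

*Alignment.* By the Chernoff and McDiarmid inequalities, eventually every $K$-cell with $K\le n^{0.9}$ contains at least $cn/K$ points and satisfies $\|\hat\psi_I-\psi(u_I)\|\le C\sqrt{Kt}$. Put $\eta_I=v_I+\sqrt{Kt}$. Part (b) gives $\|\hat\psi_I-\psi(q^{\sigma_I})\|\le C\eta_I$.

Consider the reference cell $I_0$ with smallest $v_I$, which does not depend on the sample. Put $s_I=\sigma_{I_0}+\hat s_I$. Comparing $\hat s_I$ with the multiple of $1/n$ nearest to $\sigma_I-\sigma_{I_0}$ gives $\|\psi(q^{\sigma_I})-\psi(q^{s_I})\|\le C\eta_I$. By (18) and part (b),
$$\|u_I-q^{s_I}\|_\infty\le C\eta_I. \tag{19}$$

*Rounding.* Let $\delta_I=\varphi(I)-\hat s_I-\theta$ be the rounding error of a candidate $\varphi$. For the two values of $\theta$, the numbers $l|\delta_I|$ add up to $1/2$. Their squares thus add up to at most $1/4$. Hence one of the two candidates has $\sum_I\pi_I\delta_I^2\le1/(8l^2)$, and we fix that one.

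Let $w_I$ be the histogram $[q^{\sigma_{I_0}-\theta}]_l$ shifted by $\varphi(I)$, so that $w_I=[q^{s_I+\delta_I}]_l$. On a cell with midpoint $m$,
$$q^{s_I}(y)-w_I(y)=(q^{s_I})'(m)(y-m+\delta_I)+O(l^{-2}).$$
As in Proposition 1(d), it follows that $\mathrm{KL}(q^{s_I}\|w_I)=J(l^{-2}+12\delta_I^2)+O(l^{-3})$. The $\pi_I$-weighted average of these divergences is at most $2.5Jl^{-2}+O(l^{-3})$. By (19),
$$\mathrm{KL}(u_I\|w_I)-\mathrm{KL}(q^{s_I}\|w_I)=\mathrm{KL}(u_I\|q^{s_I})+\int(u_I-q^{s_I})\log\frac{q^{s_I}}{w_I}\le C\eta_I^2+\frac{C\eta_I}l .$$
The last term is at most $0.1Jl^{-2}+C\eta_I^2$. Put $w(x,y)=K\pi_Iw_I(y)$ for $x\in I$. For $l\ge l_0$, we conclude that
$$\mathrm{KL}(p_K\|w)\le2.9Jl^{-2}+C(V_K+Kt).$$

*Codelength.* On each grid, $w$ belongs to a deterministic family of at most $2l^K$ densities, indexed by $\theta$ and $\varphi$. All of them lie between two fixed positive constants. Proposition 1(c) with $u=CK\log n$ and a union bound give
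$$S(p_K,w)\le3nJ/l^2+Cn(V_K+Kt).$$
The density $w$ is the product of a histogram in $x$ and a histogram in $y-\varphi(x)$. Its likelihood is therefore at most the maximized likelihood. If $\varphi$ is nonconstant, this gives
$$L_\to(K,l)\le L_\to(K,l;\varphi)\le-\sum_i\log w(z_i)+\kappa(l)+CK\log n,$$
where the first inequality is admissibility. If $\varphi$ is constant, the same upper bound holds for $L_\perp(K,l)$. Adding $\sum_i\log p(z_i)$ and using $S(p,w)=S(p,p_K)+S(p_K,w)$ proves (6). ∎
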